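# The critical schedule of Quantum Hamiltonian Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum Hamiltonian Descent (QHD) minimizes a cost function $f$ by evolving a wavefunction under $-\Delta/2+r(\tau)f$ while the ratio $r$ grows. On non-convex landscapes, its convergence along a fixed schedule has so far been derived by assuming that the evolution is adiabatic. Here we remove this assumption and find the threshold between the schedules that converge and those that do not. For a smooth $f$ on a torus of any dimension, under explicit generic conditions on its critical points, QHD with $\sqrt r\sim c\ln\tau$ reaches the global minimum from every initial state if $c<1/(2S_*)$, and can be trapped forever if $c>1/(2S_*)$. The constant $S_*$ is the largest Agmon distance from a local minimum to the region of lower cost. This is a counterpart, for a closed quantum system, of Hajek's theorem on simulated annealing. No spectral gap is assumed, and energy levels may cross. As a consequence, one explicit schedule reaches the global minimum of almost every trigonometric cost function bounded by one, the class to which the cost functions of parametric circuits belong.

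## 1 Introduction

Quantum Hamiltonian Descent [1] treats the variables of an optimization problem as the position of a quantum particle. Burato and Banchi [2] and Acedo et al. [3] have proposed it as a way to train parametric circuits without a classical optimizer. After a change of time variable [2, 4], its two schedules reduce to one curve $r(\tau)$, and the ideal dynamics on the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ is

$$i\,\partial_\tau\psi=\big[T+r(\tau)f\big]\psi,\qquad T=-\tfrac12\Delta .\tag{1}$$

The attraction of the method is the expectation that tunneling carries the state out of every local minimum.

The global convergence theorem of [1], extended to $d$ dimensions in [2, Theorem 1], supports this expectation only conditionally. It assumes that levels never cross and that the initial state occupies finitely many of them, and it neglects all transitions between instantaneous eigenstates. Rigorous adiabatic analyses [4, 5] first fix an accuracy and then choose a run slow enough for it. For spin systems, infinite annealing schedules are known that keep the excitation probability small [6, 7]. These results do not follow the probability that leaves the ground state. Other convergence results add dissipation to the dynamics [8–10]. To our knowledge, no fixed curve has been proved to make (1) converge on a general class of landscapes with local minima.

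For simulated annealing the corresponding question has a classical answer [11–13]. The temperature must decay like $1/\ln t$, and the critical constant is the depth of the deepest non-global minimum. A heuristic suggests an answer for QHD. The tunneling amplitude out of a local minimum is about $e^{-S\sqrt r}$, where $S$ is an Agmon distance [14–17]. The Landau–Zener formula then predicts escape when $\int e^{-2S\sqrt r}\,d\tau$ diverges.

Two difficulties stand between this heuristic and a proof. First, the state passes through infinitely many multi-level crossings, which can be exact or arbitrarily narrow, and escaped probability can be recaptured. Second, Agmon estimates bound couplings from above, while convergence needs a bound from below. Such lower bounds are known for the decay of a well into an unbounded region [18], but on a compact domain nothing can radiate away.

In this work we prove that the predicted threshold is correct. We handle the first difficulty by following no eigenstate at all. We construct instead a descending curve in energy, which we call a *fence*, that probability can cross only downwards. We handle the second by continuing $\sqrt r$ into the complex plane. Near the imaginary axis, the classically allowed and forbidden regions exchange roles. If all couplings were weaker than predicted, the Phragmén–Lindelöf principle would transfer the resulting decay back to the real axis, in conflict with unique continuation.

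Several ingredients come from earlier work. The fence inequality combines positive commutators [19] with the integration by parts used in gapless adiabatic theorems [20]. Virial identities were applied to semiclassical eigenvalue branches by Hillairet, see [21]. The use of a maximum principle to locate poles is familiar from resonance theory [22]. We also quote the WKB theorem of Helffer and Sjöstrand [15] and the three-ball inequality [23].

Section 2 states the theorem and reduces its main part to two propositions. Section 3 applies it to parametric circuits, and Section 4 lists open problems. The appendices contain the remaining proofs.

## 2 Global convergence of Quantum Hamiltonian Descent

### 2.1 The threshold

We call *trap* a local minimum $x_*$ of $f$ that is not global. Its Agmon distance to a point $x$, and its *tunneling distance*, are

$$D(x)=\inf_{\Gamma:\,x_*\to x}\int_\Gamma\sqrt{2\,\big(f-f(x_*)\big)_+}\;|dx|,\qquad S(x_*)=\inf_{f(x)<f(x_*)}D(x).\tag{2}$$

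Let $S_*$ be the supremum of $S(x_*)$ over all traps, with $S_*=0$ if there are none. We make three hypotheses.

- **(H1)** $f\in C^\infty(\mathbb T^d)$, and the critical points with $f>\min f$ are nondegenerate and have distinct values.
- **(H2)** At each trap, the square roots $\omega_1,\dots,\omega_d$ of the Hessian eigenvalues are linearly independent over $\mathbb Q$.
- **(H3)** $r\in C^2[0,\infty)$ is positive and unbounded, and $\ln r$ is concave.

Nothing is required of the global minima, which may be degenerate or form a continuum. Hypothesis (H3) allows logarithmic curves, power laws, and the exponential curve of [2].

**Theorem 1 (Critical schedule).** *Assume (H1)–(H3), and let $x_\tau$ have density $|\psi(\tau)|^2$.*

**(a)** *If $\displaystyle\limsup_{\tau\to\infty}\frac{\sqrt{r(\tau)}}{\ln\tau}<\frac1{2S_*}$, then for every normalized initial state*

$$\lim_{\tau\to\infty}\mathbb E f(x_\tau)=\min f .$$

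*If moreover the global minimizer is unique and nondegenerate, then $\sqrt{r(\tau)}\,\big(f(x_\tau)-\min f\big)$ is bounded in probability.*

**(b)** *If $\displaystyle\liminf_{\tau\to\infty}\frac{\sqrt{r(\tau)}}{\ln\tau}>\frac1{2S_*}$, there is a trap $x_*$ with the following property. For each $\epsilon>0$, some initial state satisfies*

$$\liminf_{\tau\to\infty}\Pr[x_\tau\in U]\ge1-\epsilon\quad\text{for every neighborhood }U\text{ of }x_* .$$

*For $\sqrt r=c\ln(\tau+\tau_0)$ with $c>1/(2S_*)$ and $\tau_0$ large, the uniform initial state also fails: its $\liminf$ is at least a constant times $(\ln\tau_0)^{-d/2}$.*

Thus $r^{-1/2}$ takes the place of the temperature in Hajek's theorem, and $2S_*$ takes the place of the depth. A barrier of height $h$ and width $\ell$ costs annealing an amount $h$, whereas it contributes at most $\ell\sqrt{2h}$ to $S_*$.

### 2.2 Energy fences

We write $k=\sqrt r$ and $H(k)=T+k^2f$. Primes denote derivatives in $k$, and dots denote derivatives in $\tau$. By (H3), the rate $\gamma=\dot k/k$ is positive and non-increasing, and we also regard it as a function of $k$. From now on, $c$ and $C$ denote positive constants that may change from line to line.

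A *fence* is a pair of continuous, piecewise $C^1$ functions on an interval $[k_0,\infty)$ with $k_0\ge1$: an energy $e$ and a width $w\in(0,1]$. We require that $w=1$ at $k_0$ and for all large $k$, that $|e'|+|w'|\le C_0k$, and that

$$\langle\varphi,H'\varphi\rangle\le e'-|w'|\tag{3}$$

for every unit vector $\varphi$ in the spectral subspace of $H(k)$ for $[e-w,e+w]$. In words, all states near the fence move downwards relative to it.

Let $N(k,e)$ be the probability that the energy exceeds $e$ at the time when $\sqrt r=k$.

**Proposition 1 (Fence inequality).** *Assume (H3) and $\gamma k^2\to0$. For every fence with $k_0\ge k(0)$,*

$$\limsup_{k\to\infty}N\big(k,e(k)+1\big)\le N\big(k_0,e(k_0)-1\big)+C\Big[\gamma(k_0)k_0^2+\int_{k_0}^\infty\frac{\gamma k^3}{w^3}\,dk\Big],$$

*where $C$ depends only on $f$ and $C_0$.*

**Proposition 2 (Existence of fences).** *Assume (H1) and (H2). Let $\sigma>S_*$, $\lambda_0>\max f$, $\lambda_1>\min f$ and $\epsilon>0$. There is a fence, with $C_0$ depending only on $f$ and $\lambda_0$, such that*

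$$k_0\ge\frac1\epsilon,\qquad e(k_0)=\lambda_0k_0^2,\qquad e(k)\le\lambda_1k^2\ \text{ for large }k,\qquad \int_{k_0}^\infty\frac{k^3\exp(-2\sigma k)}{w^3}\,dk\le\epsilon .$$

*If the global minimizer is unique and nondegenerate, one can also arrange that $e(k)\le k^2\min f+Lk$ for some $L$ and all large $k$.*

The construction rests on the identity $(H/k^2)'=-2T/k^3$, which says that levels with large kinetic energy descend quickly. The only obstacles are the slow levels at the bottom of a trap. The fence waits just above each of them until a strongly coupled level arrives from outside the trap, and then passes through the avoided crossing.

*Proof of Theorem 1(a).* Concavity gives $\gamma\le\ln\big(k/k(0)\big)/\tau$. The assumption on $r$ therefore yields $\gamma\le\exp(-2\sigma k)$ for some $\sigma>S_*$ and all large $k$.

By unitarity it suffices to treat smooth initial states. For these, $\langle H\rangle/k^2$ is finite and non-increasing. Markov's inequality gives $N(k_0,\lambda_0k_0^2-1)\le C/\lambda_0$ for large $\lambda_0$, uniformly in $k_0$. Choose $\lambda_0$ large, and then $\epsilon$ small. Propositions 1 and 2 show that the weight above the fence is eventually as small as we wish.

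On the spectral subspace below $e+1$ we have $\langle f\rangle\le\langle H\rangle/k^2\le(e+1)/k^2$. Since $f$ is bounded and $\lambda_1$ is arbitrary, $\mathbb Ef(x_\tau)\to\min f$. With the second fence of Proposition 2, the same subspace has $k\langle f-\min f\rangle\le L+1$. Markov's inequality then gives boundedness in probability. ∎

The fences also settle the infinitely slow limit. An analytic eigenvalue branch of $H(k)$ has a non-increasing ratio to $k^2$, and by (3) it cannot cross a fence upwards. Hence, under (H1) and (H2), this ratio tends to $\min f$ for *every* branch. The virial argument alone shows only that the limit is a critical value [21].

## 3 Optimization of quantum functions

Consider a circuit in which each of $d$ parameters enters at most $\nu$ Pauli rotations, with an observable of norm at most one. Its cost function, called a quantum function in [2], satisfies $|f|\le1$. It lies in the space $\mathcal P_\nu$ of real trigonometric polynomials of degree at most $\nu$ in each variable.

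**Corollary 1.** *For every $\nu\ge1$, hypotheses (H1) and (H2) hold for Lebesgue-almost every $f\in\mathcal P_\nu$. Whenever they hold and $|f|\le1$, QHD with the curve*

$$r(\tau)=\frac{\ln^2(\tau+2)}{160\,d}$$

*converges to the global minimum from every initial state.*

*Proof.* The functions $1$, $\sin x_i$, $\cos x_i$ and $\sin x_i\sin x_j$ with $i\ne j$, together with their translates, realize every 2-jet at every point. By Sard's theorem, the Morse functions form an open subset of $\mathcal P_\nu$ of full measure. On this set, the critical points depend smoothly on $f$ locally.

For two critical points $x\ne y$, the difference of their values has the nonzero differential $g\mapsto g(x)-g(y)$. The map from $f$ to the Hessian at a critical point is a submersion, and the matrices violating (H2) form a null set. Both hypotheses thus hold almost everywhere.

Finally, the torus has diameter $\pi\sqrt d$, so $S_*\le2\pi\sqrt d$. Since $16\pi^2<160$, Theorem 1(a) applies. ∎

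This curve uses no information about the circuit other than its number of parameters. The guarantee is asymptotic, like Hajek's, and is not a speedup. In particular, it is compatible with the exponential lower bounds known for barren plateaus [24].

## 4 Conclusions

Unitary evolution alone empties every trap of a generic landscape, provided that $\sqrt r$ grows logarithmically with a coefficient below $1/(2S_*)$. Above this value it need not.

Several questions remain open. We have not decided the case of equality, and the proof gives no rate at which a trap is emptied. Hypotheses (H1) and (H2) exclude symmetric copies of a trap, which structured circuits often have. In that case several slow levels are nearly degenerate, and their relative phases matter. Finally, we have treated the ideal dynamics (1). It would be interesting to know how the dephasing of the online step of [2] changes the threshold when its strength is held fixed.

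## A Proof of the fence inequality

Fix a real $G\in C_c^\infty(-1,1)$ with $\int G^2=1$, and let $\Phi(t)=\int_{-\infty}^tG^2$. Put $A=(H-e)/w$. Then

$$N(k,e+w)\le\langle\Phi(A)\rangle\le N(k,e-w).$$

Since $\Phi(A)$ commutes with $H$, its expectation has time derivative $\dot k\,\langle\Phi(A)'\rangle$.

Write $G(t)=\int g(a)\exp(iat)\,da$ with $g$ a Schwartz function, and set

$$g_w(a)=w\,g(wa),\qquad Z(p,t)=\exp\big(ip(H-e)\big)\,H'\,\exp\big(i(t-p)(H-e)\big).$$

Here $H'=2kf$ is bounded. By Duhamel's formula, the part of $\Phi(A)'$ due to the variation of $H$ is

$$\frac1w\iint g_w(a)g_w(b)\int_0^1Z\big(\varsigma(a+b),a+b\big)\,d\varsigma\,da\,db .$$

If the first argument of $Z$ is replaced by $a$, this expression becomes $G(A)H'G(A)/w$. Since $\partial_pZ=i[H,Z]$, we obtain

$$\Phi(A)'=\frac1w\,G(A)\big(H'-e'-w'A\big)G(A)+i[H,X],\tag{4}$$

where

$$X=\frac1w\iint g_w(a)g_w(b)\int_0^1\!\int_a^{\varsigma(a+b)}Z(p,a+b)\,dp\,d\varsigma\,da\,db .$$

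We have $\int|a|^n|g_w|\le C_nw^{-n}$ and $\int|a|^n|\partial_wg_w|\le C_nw^{-n-1}$. Hence $\|X\|\le Ck/w^2$ and $\|X'\|\le Ck^2/w^3$.

The first term of (4) is non-positive by (3). For the second, the Schrödinger equation gives

$$\dot k\,\langle i[H,X]\rangle=\frac d{d\tau}\langle\gamma kX\rangle-\dot\gamma\,\langle kX\rangle-\gamma\dot k\,\langle(kX)'\rangle .$$

We integrate in time. The boundary terms are at most $C\gamma k^2$, and the one at infinity vanishes. The last term contributes at most $C\int\gamma k^3w^{-3}dk$. Since $\dot\gamma\le0$, the middle term contributes at most

$$-C\int\frac{k^2}{w^2}\,d\gamma\le C\gamma(k_0)k_0^2+C\int\frac{\gamma k^3}{w^3}\,dk,$$

after an integration by parts. This proves Proposition 1. ∎

## B Kinetic energy of nearly stationary states

For a unit vector $\varphi$, let $\mathcal T=\frac12\|\nabla\varphi\|^2$. Then

$$\langle\varphi,H'\varphi\rangle=\frac2k\big(\langle\varphi,H\varphi\rangle-\mathcal T\big).\tag{5}$$

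When a nondegenerate critical point is placed at the origin, we denote by $q$ the quadratic part of $f$ there and identify the torus with $[-\pi,\pi)^d$. We define an isometry into $L^2(\mathbb R^d)$ by $(J\varphi)(y)=|k|^{-d/4}\varphi(y/\sqrt{|k|})$, extended by zero.

At a minimum, the oscillator $T+q$ has Hermite eigenfunctions $h_\alpha$ with eigenvalues $\mu_\alpha=\sum_i\omega_i(\alpha_i+\frac12)$. At a trap these eigenvalues are simple, by (H2).

**Lemma 1.** *Let $\varphi$ be a unit vector with $\|(H-e)\varphi\|\le1$, let $\lambda=e/k^2$, and let $k$ be large.*

*(i) If $\lambda$ lies in a compact set containing no critical value, then $\mathcal T\ge ck^2$.*

*Suppose now that $0$ is an isolated critical value, and that its only critical point is nondegenerate and lies at the origin. For all small $\delta>0$:*

*(ii) If $k\le e\le\delta k^2$, then $2\mathcal T-2\ge e\,(1-C\lambda^{1/3})$.*

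*(iii) If $-\delta k^2\le e\le-k$, then $\mathcal T-1\ge c|e|$.*

*(iv) If $e/k$ and $\mathcal T/k$ stay bounded along a sequence $k\to\infty$, then the origin is a local minimum. Moreover, along a subsequence, $e/k\to\mu_\alpha$ and $|\langle h_\alpha,J\varphi\rangle|\to1$ for some $\alpha$.*

*Proof.* Put $g=(H-e)\varphi$. For a smooth real function $F$ and a smooth vector field $Y$ with symmetric Jacobian $\nabla Y$, integration by parts gives

$$\operatorname{Re}\langle F\varphi,g\rangle=\int\tfrac12F|\nabla\varphi|^2+\Big[F(k^2f-e)-\tfrac14\Delta F\Big]|\varphi|^2,\tag{6}$$

$$\operatorname{Re}\big\langle(2Y\!\cdot\!\nabla+\operatorname{div}Y)\varphi,g\big\rangle=\int\nabla\bar\varphi\cdot(\nabla Y)\nabla\varphi-\Big[k^2\,Y\!\cdot\!\nabla f+\tfrac14\Delta\operatorname{div}Y\Big]|\varphi|^2 .\tag{7}$$

With $F=f-\lambda$ and $Y=\nabla f$, these imply

$$k^2\int\big[(f-\lambda)^2+|\nabla f|^2\big]|\varphi|^2\le C(\mathcal T+1).$$

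This proves (i). For $|\lambda|\le\delta$ the bracket is at least $c|x|^2$, so

$$k^2\int|x|^2|\varphi|^2\le C(\mathcal T+1).\tag{8}$$

Since $|f|\le C|x|^2$, we get $|e|\le1+\mathcal T+k^2|\langle f\rangle|\le C(\mathcal T+1)$. This proves (iii).

For (ii), let $\rho=\lambda^{1/3}$. Take $F$ radial and non-increasing, equal to $1$ for $|x|\le\rho$ and to $0$ for $|x|\ge2\rho$. Take $Y=xF$, so that $\nabla Y\le1$. Then (7) and (6) give

$$k^2\!\int F\,x\!\cdot\!\nabla f\,|\varphi|^2\le2\mathcal T+C\rho\sqrt{\mathcal T}+C\rho^{-2},\qquad k^2\!\int Ff|\varphi|^2\ge e\!\int F|\varphi|^2-\mathcal T-C\rho^{-2}.$$

Now $x\cdot\nabla f=2f+O(|x|^3)$. By (8), both $k^2\int F|x|^3|\varphi|^2$ and $e\int(1-F)|\varphi|^2$ are at most $C\rho(\mathcal T+1)$. Therefore

$$2e\le(4+C\rho)\mathcal T+C\rho^{-2}.$$

Since $e\ge k$, we have $1\le\rho^{-2}\le\rho e$, and (ii) follows.

In (iv), the functions $J\varphi$ have bounded gradients on the dilated cube, and bounded second moments by (8). A subsequence converges in $L^2$ to a unit vector $h$ with $(T+q)h=\mu h$, where $\mu=\lim e/k$. The operator $T+q$ is essentially self-adjoint on $C_c^\infty$, so $h$ is an eigenvector. If $q$ had a negative direction, $T+q$ would be a tensor sum containing an inverted oscillator, and its spectrum would be purely continuous. Hence $q$ is positive. At a trap, simplicity of the eigenvalues gives $h=h_\alpha$ up to a phase. At any other minimum, we take $h$ as one of the eigenfunctions $h_\alpha$. ∎

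## C The levels of a trap

Fix a trap at the origin, with $f(0)=0$ and tunneling distance $S$. We call $\{f<0\}$ the *sea* and its boundary the *shore*. By (H1), the shore is a smooth hypersurface, and $\{f=0\}$ consists of the shore and the origin.

Fix a level $\mu=\mu_\alpha$ and a number $0<\varepsilon<S/2$. Choose a smooth $V\ge f$ that equals $f$ on $\{D\le S-\varepsilon/4\}$ and is positive away from the origin. Its Agmon distance from the origin satisfies $D_V\ge D$, with equality on $\{D<S-\varepsilon/4\}$. Choose also a smooth cutoff $0\le\chi\le1$, supported in $\{D<S-\varepsilon/4\}$ and equal to $1$ on $\{D\le S-\varepsilon/2\}$. Let $H_V=T+k^2V$.

A *sector* is a set $\{|\arg k|\le\theta_0,\ |k|\ge K\}$ with $\theta_0<\pi/2$ and $K$ sufficiently large in terms of $\theta_0$. Constants may depend on $\theta_0$. We write $uu^{\mathsf T}$ for the operator $\varphi\mapsto u\int u\varphi$, with no complex conjugation.

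### C.1 The isolated well

**Lemma 2.** *(i) In every sector, $H_V$ has a holomorphic eigenpair $(E_V,u_V)$, real for real $k$, with $E_V=\mu k+o(|k|)$, $\int u_V^2=1$ and $\|u_V\|\le C$. The operator*

$$B_V=H_V-E_V+k\,u_Vu_V^{\mathsf T}$$

*satisfies $\|B_V^{-1}\|\le C/|k|$. For real $k\to\infty$, $Ju_V\to\pm h_\alpha$.*

*(ii) For real $k\to\infty$ and every nonempty open set $U$,*

$$\|u_V\|_{L^2(U)}=\exp\big(-k\inf_UD_V+o(k)\big).$$

*The upper bound also holds in $H^1(U)$, for each of $u_V$, $u_V'$ and $B_V^{-1}u_V'$.*

*Proof.* (i) Let $\theta=\arg k$. The rotated oscillator $L_\theta=\exp(-i\theta)T+\exp(i\theta)q$ has compact resolvent. By analytic dilation, its spectrum consists of the algebraically simple eigenvalues $\mu_\alpha$ [25]. We claim that, uniformly in the sector,

$$\big\|J(H_V/k+1)^{-1}J^*-(L_\theta+1)^{-1}\big\|\to0\qquad(|k|\to\infty).\tag{9}$$

Take a sequence with $|k|\to\infty$ and $\theta$ convergent, and apply either operator to a weakly convergent sequence of vectors. We have $V\ge c|x|^2$ and

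$$\operatorname{Re}\,(H_V/k)=\cos\theta\,\big(T/|k|+|k|V\big).\tag{10}$$

The outputs therefore have bounded gradients and second moments, so they are precompact in $L^2$. All their limit points lie in the form domain of the limiting oscillator and solve the same weak equation. That solution is unique, which proves (9).

Consequently, the resolvent of $H_V/k$ is uniformly bounded on a small circle around $\mu$. Its Riesz projection is holomorphic, bounded and of rank one. Since $H_V$ is complex symmetric and the sector is simply connected, the projection equals $u_Vu_V^{\mathsf T}$ with $u_V$ holomorphic. The contour formula for the reduced resolvent bounds $B_V^{-1}$.

(ii) For real Lipschitz $F$ and any bounded potential $W$,

$$\operatorname{Re}\langle F^2\varphi,(T+W)\varphi\rangle=\tfrac12\|\nabla(F\varphi)\|^2+\int\big(F^2\operatorname{Re}W-\tfrac12|\nabla F|^2\big)|\varphi|^2 .\tag{11}$$

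Take $W=k^2V-E_V$ and $F=\exp\big((1-\varsigma)kD_V\big)$, with $\varsigma>0$ arbitrarily small. The last bracket is at least $F^2(\varsigma k^2V-Ck)$. It exceeds $F^2$ outside a ball of radius $O(k^{-1/2})$, and $F$ is bounded on that ball. The upper bounds follow by applying this estimate in turn to the equations

$$(H_V-E_V)u_V=0,\qquad(H_V-E_V)u_V'=(E_V'-2kV)u_V,\qquad(H_V-E_V)B_V^{-1}u_V'=u_V' .$$

For the lower bound we use the WKB theorem for a simple level of a nondegenerate well [15, Section 3 and Theorem 5.8], see also [16, Chapters 3 and 6]. It states the following.

> The function $D_V$ is smooth near the origin. Let $\Omega$ be an open neighborhood of the origin on which $D_V$ is smooth, and which contains the minimizing geodesic from the origin to each of its points. Then $k^{-d/4-|\alpha|/2}\exp(kD_V)\,u_V$ converges in $L^2_{\rm loc}(\Omega)$ to a nonzero multiple of a smooth function $a_\alpha$. In principal axes,
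> $$\nabla D_V\cdot\nabla a_\alpha+\tfrac12(\Delta D_V)\,a_\alpha=\mu_\alpha a_\alpha,\qquad a_\alpha=x^\alpha+O(|x|^{|\alpha|+1}).$$

Outside a small level surface of $D_V$, the function $D_V$ equals a constant plus the Riemannian distance to that surface. We may thus take for $\Omega$ the complement of the cut locus, which is open and dense.

It remains to show that $a_\alpha$ vanishes on no open set. The transport equation gives $a_0>0$. The $d$ ratios $y_i=a_\beta/a_0$ with $|\beta|=1$ are coordinates near the origin, and in them $\nabla D_V\cdot\nabla=\sum_i\omega_iy_i\partial_{y_i}$. The function $p=a_\alpha/a_0$ therefore satisfies

$$p(y)=\exp(t\,\alpha\cdot\omega)\;p\big(\exp(-t\omega_1)y_1,\dots,\exp(-t\omega_d)y_d\big)\qquad(t>0).$$

A Taylor expansion of high order, together with (H2) and the limit $t\to\infty$, gives $p=y^\alpha$. The zero set of $a_\alpha$ is invariant under the gradient flow of $D_V$, and every point of $\Omega$ flows back to the origin. Hence this zero set is nowhere dense. ∎

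We now return to the true Hamiltonian and define

$$u=\frac{\chi u_V}{\big(\int\chi^2u_V^2\big)^{1/2}},\qquad E=\int uHu,\qquad s=(H-E)u,\qquad B=H-E+k\,uu^{\mathsf T}.\tag{12}$$

The vector $s$ couples the trapped state to the rest of the system. The rank-one term in $B$ moves the trapped level away from zero, so the kernel of $B$ detects the other levels that cross it.

By (10), $\|\nabla u_V\|^2+|k|^2\int V|u_V|^2\le C|k|$. Also $E-E_V=\frac12\int|\nabla\chi|^2u_V^2\big/\int\chi^2u_V^2$. With Cauchy's estimates, we obtain in every sector

$$\|u-u_V\|=o(1),\quad E-E_V=O(1),\quad\|s\|\le C|k|^{1/2},\quad E'=\mu+o(1),\quad\|u'\|\le\frac C{|k|}.\tag{13}$$

For large real $k$, the definition of $E$ and Lemma 2(ii) give

$$\langle u,s\rangle=0,\qquad\|s\|+\|s'\|\le\exp\big(-(S-\varepsilon)k\big).\tag{14}$$

### C.2 The crossing levels

**Lemma 3.** *(i) In every sector there is $c>0$ with the following property. For each $\Lambda$ and all large $|k|$, every unit vector with $\|B\varphi\|\le c|k|$ has $\mathcal T\ge\Lambda|k|$.*

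*(ii) For non-real $k$ in a sector, $\|B^{-1}\|\le|k|/|\operatorname{Im}k|$.*

*Proof.* (i) Suppose that $\|B\varphi\|\le|k|$ and $\mathcal T\le\Lambda|k|$. Then $\|H\varphi\|\le C|k|$. Pair $H\varphi$ with $F\varphi$, where $F=f/\sqrt{f^2+\ell^2}$ and $\ell=|k|^{-2/3}$. This gives

$$|k|^2\int fF|\varphi|^2\le C\big(|k|+\ell^{-1}|k|^{1/2}\big).$$

The weight of $\varphi$ on $\{|f|\ge\ell\}$ is therefore $O(|k|^{-1/6})$. By the trace inequality, its weight within distance $O(\ell)$ of the shore is at most $C\ell\|\varphi\|_{H^1}=O(|k|^{-1/6})$. Hence $\|\chi\varphi\|\to1$.

By (13), $B_V\chi\varphi=\chi B\varphi+o(|k|)$. Lemma 2(i) then gives $\|B\varphi\|>c|k|$, with $c$ independent of $\Lambda$.

(ii) The operator $k^{-2}(-E+kuu^{\mathsf T})$ is holomorphic and $O(1/|k|)$ in a larger sector, and it is self-adjoint for real $k$. Its anti-Hermitian part is thus $O(|\theta|/|k|)$, where $\theta=\arg k$. Taking the imaginary part of $\langle\varphi,k^{-2}B\varphi\rangle$ yields

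$$\mathcal T\le C|k|+C\|B\varphi\|/|\theta| .$$

If $\|B\varphi\|\le|\theta|$, this contradicts (i). Since $B$ is Fredholm of index zero, it is invertible, and $\|B^{-1}\|\le1/|\theta|\le|k|/|\operatorname{Im}k|$. ∎

For real $k$, combining Lemma 3(i) with (5) and (13) shows that, for each $\Lambda$ and all large $k$,

$$\|\varphi\|=1,\quad\|B\varphi\|\le ck\quad\Longrightarrow\quad\langle\varphi,(H'-E')\varphi\rangle\le-\Lambda,\quad\langle\varphi,B'\varphi\rangle\le-\Lambda .\tag{15}$$

Thus, beyond some $K$, each eigenvalue of $B$ passes through $[-1,1]$ at most once, and does so with slope at most $-1$. Since $B\ge T-Ck^2$, at most $Ck^d$ eigenvalues are less than or equal to $1$. Writing $m(k)$ for the distance from $0$ to the spectrum of $B(k)$, we conclude that

$$\big|\{k\in[K,K_1]:m(k)\le t\}\big|\le CK_1^d\,t\qquad(0\le t\le1).\tag{16}$$

For the same reason, $m$ has at most $CK_1^d$ zeros in $[K,K_1]$. We denote these zeros by $k_j$, and the orthogonal projections onto $\ker B(k_j)$ by $\Pi_j$.

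### C.3 Existence of strong crossings

**Proposition 3.** *Let $0<\eta\le S/10$. There is $\varepsilon\in(0,\eta]$ such that, for every level $\alpha$,*

$$\|\Pi_js(k_j)\|\ge\exp\big(-(S+\eta)k_j\big)\quad\text{for infinitely many }j .$$

*Proof.* **Step 1: choice of three balls.** We use the following form of the three-ball inequality [23, Theorem 1.10]. Consider a solution of a uniformly elliptic equation in divergence form with Lipschitz coefficients, and three concentric small balls. Its $L^2$ norms $n_1\le n_2\le n_3$ on these balls satisfy $n_2\le Cn_1^\vartheta n_3^{1-\vartheta}$. The constants $C$ and $\vartheta\in(0,1)$ depend only on the bounds on the coefficients and on the ratios of the radii.

Suppose that $H\varphi=k^2\lambda\varphi$ with $|\lambda|\le1$. For a large constant $M$, the function $\varphi(x)\exp(kt_1+ikt_2)$ is annihilated by the elliptic operator

$$\Delta_x+\big(M-2(f-\lambda)\big)\partial_{t_1}^2+M\partial_{t_2}^2 .$$

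Apply the inequality to it with radii $\rho/2$, $3\rho$ and $6\rho$. For concentric balls $U_1,U_2,U_3\subset\mathbb T^d$ of radii $\rho/2$, $2\rho$ and $6\rho$, we get

$$\|\varphi\|_{L^2(U_2)}\le C_\rho\exp(C_1\rho k)\,\|\varphi\|_{L^2(U_1)}^{\vartheta}\|\varphi\|_{L^2(U_3)}^{1-\vartheta},\tag{17}$$

with $C_1$ and $\vartheta$ independent of $\rho$. Enlarge $C_1$ so that it exceeds both $2$ and seven times the Lipschitz constant of $D$. Fix a small $\rho<\vartheta\eta/(4C_1)$.

Take a nearly optimal path in the definition of $S$, and stop it when it first comes within Euclidean distance $\rho/4$ of the shore. The remaining part has Agmon length bounded below. Hence the stopping point $x_1$ satisfies $D(x_1)<S$.

Let $x_0$ be the point of the shore nearest to $x_1$. Center the three balls at distance $\rho$ from $x_0$, along the normal pointing into the sea. Then $x_1\in U_2$, and the closure of $U_1$ lies in the sea. Finally, choose $\varepsilon\le\min(\rho,\eta)$ with $D(x_1)<S-2\varepsilon$.

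**Step 2: removal of the poles.** Suppose that the conclusion fails for some $\alpha$. By Lemma 3(ii) and the analytic Fredholm theorem,

$$y(k)=B(k)^{-1}s(k)$$

is meromorphic in every sector, with poles only at the $k_j$. By (15), $\Pi_jB'\Pi_j\le-1$ on the kernel. The poles are therefore simple, with residues

$$R_j=(\Pi_jB'\Pi_j)^{-1}\Pi_js(k_j),\qquad\|R_j\|\le\exp\big(-(S+\eta)k_j\big)\ \text{ for large }j .$$

Put $b=S+\eta/2$ and define

$$\tilde y(k)=y(k)-\sum_j\frac{R_j\exp\big(-b(k-k_j)\big)}{k-k_j}.\tag{18}$$

The number of poles grows polynomially, so $\sum_j\|R_j\|\exp(bk_j)<\infty$. The sum in (18) is thus bounded by $C\exp(-b\operatorname{Re}k)/\min_j|k-k_j|$.

The function $\tilde y$ is holomorphic in every sector and satisfies $\|\tilde y\|\le C|k|^2/|\operatorname{Im}k|$. Applying the sub-mean-value inequality to $\ln\|\tilde y\|$ on unit discs improves this to $\|\tilde y\|\le C|k|^2$.

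**Step 3: decay in the sea.** Let $\pi/3<\theta_0<\pi/2$. On the rays $\arg k=\pm\theta_0$ we have $\operatorname{Re}k^2\le-|k|^2/2$. Let $U$ be a ball slightly larger than $U_1$, whose closure also lies in the sea. On $U$, for large $|k|$,

$$(T+k^2f-E)\,y=0,\qquad\operatorname{Re}(k^2f-E)\ge c|k|^2 .$$

Apply (11) with $F=\exp\big(c'|k|\operatorname{dist}(x,U^c)\big)-1$ and a small $c'>0$. This gives $\|Fy\|\le C\|y\|$, and hence

$$\|y\|_{L^2(U_1)}\le C\exp(-c_2|k|)\,\|y\| .$$

The constant $c_2$ does not depend on $\theta_0$. We can therefore choose $\theta_0$ so close to $\pi/2$ that $b\cos\theta_0<c_2$.

With this choice, the $L^2(U_1)$-valued function $k^{-2}\exp(bk)\,\tilde y(k)$ is bounded on the boundary of the sector. It grows at most exponentially inside, and the opening of the sector is less than $\pi$. By the Phragmén–Lindelöf principle, it is bounded throughout.

By (16), there are arbitrarily large real $k$ with $m(k)\ge k^{-d-1}$. Since $\|B'\|\le Ck$, they lie at distance at least $ck^{-d-2}$ from all the $k_j$. For these values, (18) gives

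$$\|y\|_{L^2(U_1)}\le k^C\exp(-bk).\tag{19}$$

**Step 4: contradiction.** For the same values of $k$, (14) gives $\|y\|\le k^C\exp(-(S-\varepsilon)k)$. From $Bu=s+ku$ and $\langle u,s\rangle=0$ we get $k\langle u,y\rangle=-\langle s,y\rangle$. Therefore

$$(H-E)(u-y)=-\langle s,y\rangle\,u .$$

The operators $H-E$ and $B$ agree on $u^\perp$. Hence $H-E$ has at most one eigenvalue in $(-m(k),m(k))$, counted with multiplicity. The spectral projection $\varphi$ of $u-y$ onto this interval is thus an eigenfunction, and

$$\|\varphi-(u-y)\|\le k^C\exp\big(-2(S-\varepsilon)k\big).$$

Recall that $u=0$ on $U_1$, that $D(x_1)<S-2\varepsilon$, and that $D\ge S$ at the center of the balls. Lemma 2(ii) and (19) give

$$\|\varphi\|_{L^2(U_1)}\le k^C\exp(-bk),\qquad\|\varphi\|_{L^2(U_2)}\ge\exp(-Sk),\qquad\|\varphi\|_{L^2(U_3)}\le\exp\big(-(S-C_1\rho)k\big).$$

Insert these bounds in (17) and let $k\to\infty$. We obtain $\vartheta\eta/2\le2C_1\rho$, contrary to the choice of $\rho$. ∎

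## D Construction of the fence

### D.1 Passage through a strong crossing

We keep the notation of Appendix C and take $\eta=\min(S,\sigma-S)/10$. Let $k_j$ be one of the crossings given by Proposition 3. Choose a unit vector $\varphi_j\in\ker B(k_j)$ with

$$v:=|\langle\varphi_j,s(k_j)\rangle|\ge\exp\big(-(S+\eta)k_j\big).$$

Set $z_1=v/k_j^2$ and $\bar v=\exp\big(-(S-\varepsilon)(k_j-5)\big)$. By (14), $\bar v$ bounds $\|s\|$ and $\|s'\|$ for $|k-k_j|\le5$. Since $\varepsilon\le\eta\le S/10$, both $\bar v^2/z_1$ and $\bar v^3/z_1^2$ tend to zero as $k_j\to\infty$.

Define

$$\xi(z)=\begin{cases}1,&|z|\le z_1,\\ \min(1,|z|/\bar v),&|z|>z_1.\end{cases}$$

Let $z(k)$ decrease from $4$ to $-4$ according to $z'=-\xi(z)^2$, with $z(k_j)=0$. This takes place within $|k-k_j|\le5$. On that interval, put

$$e=E+z,\qquad w=\tfrac14\max(|z|,z_1).\tag{20}$$

Note that $w=1$ at both ends.

**Lemma 4.** *For large $k_j$, the pair (20) satisfies (3). Its contribution to $\int k^3\exp(-2\sigma k)\,w^{-3}dk$ tends to zero as $k_j\to\infty$.*

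*Proof.* Let $\varphi$ be a unit vector in the spectral window. Write $\varphi=au+\varphi^\perp$ with $\varphi^\perp\perp u$. Then

$$(H-E)\varphi=as+B\varphi^\perp,\qquad\|(H-E)\varphi\|\le5w .\tag{21}$$

We first show that $\|\varphi^\perp\|\ge\xi/4$. Suppose not, so that $|a|>3/4$.

If $|z|>z_1$, then

$$\frac{|z|}2\le|z||a|-w\le|\langle u,(H-E)\varphi\rangle|=|\langle s,\varphi^\perp\rangle|\le\bar v\,\|\varphi^\perp\| ,$$

which is a contradiction.

If $|z|\le z_1$, then $|k-k_j|\le z_1$. Hence $\|B(k)\varphi_j\|\le Cv/k$ and $|\langle\varphi_j,s(k)\rangle|\ge v/2$. Pairing (21) with $\varphi_j$ gives $|a|v/2\le5w+Cv/k=o(v)$, which is again a contradiction.

Next, differentiating $s=(H-E)u$ gives $(H'-E')u=s'-(H-E)u'$. By (13) and (21),

$$\langle\varphi,(H'-E')\varphi\rangle=\langle\varphi^\perp,(H'-E')\varphi^\perp\rangle+O(\bar v+w/k).$$

The error is $o(\xi^2)$. This is clear when $\xi=1$. Otherwise it follows from $w\le\bar v$ and $\xi\ge z_1/\bar v$.

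The same two cases show that $\|B\varphi^\perp\|\le5w+\bar v\le C\|\varphi^\perp\|$. We can thus apply (15) with $\Lambda=48$, and obtain

$$\langle\varphi,(H'-E')\varphi\rangle\le-3\xi^2+o(\xi^2)\le-2\xi^2 .$$

Since $e'-E'=-\xi^2$ and $|w'|\le\xi^2/4$, condition (3) holds.

Finally,

$$\int\frac{dk}{w^3}=\int\frac{dz}{\xi^2w^3}\le\frac{C\bar v^2}{z_1^4}.$$

The contribution is therefore at most $k_j^C\exp\big(-[2(\sigma-S)-6\eta]\,k_j\big)$, which tends to zero. ∎

### D.2 Proof of Proposition 2

We take $w=1$ except during passages of the form (20), and write $e=\lambda k^2$. By (5), condition (3) holds whenever

$$k^3\lambda'\ge2-2\mathcal T\quad\text{for all unit vectors in the window.}\tag{22}$$

By decreasing $\lambda_1$, we may assume that it is a regular value below $\lambda_0$. By (H1), finitely many critical values lie in $[\lambda_1,\lambda_0]$. Surround them by disjoint intervals of small radius $\delta$ inside $(\lambda_1,\lambda_0)$.

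Start from $\lambda=\lambda_0$ at a large $k_0$. Outside the intervals, descend according to $k\lambda'=-c$. Once $\lambda_1$ is reached, keep $\lambda$ constant. Both choices satisfy (22), by Lemma 1(i).

To cross one of the intervals, subtract the critical value from $f$ and from $\lambda$. This does not affect (3). The crossing has three stages.

**From $\delta k^2$ to order $k$.** Follow $k\lambda'=-\lambda(1-C\lambda^{1/3})$, as allowed by Lemma 1(ii). For small $\delta$, the solution decays at least like $k^{-1/2}$. Hence

$$\frac{d\ln(e/k)}{d\ln k}=C\lambda^{1/3}$$

is positive and integrable. So $e/k$ stays above $1$ and has a finite limit. Fix a number $L$ above this limit and, at a trap, different from every $\mu_\alpha$.

Continue until $k$ is large enough for the next stage. Then raise $e$ to the line $Lk$ with slope $2k\max|f|$, for which (3) is trivial.

**From $Lk$ to $-k$.** Suppose first that the critical point is not a local minimum. By Lemma 1(iv), $\mathcal T/k\to\infty$ uniformly in this range of energies. By (5), any fixed slope is then allowed for large $k$. We descend with $e'=-2$.

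Suppose now that the critical point is a trap. Let $u_\alpha,E_\alpha,s_\alpha$ be given by (12) for the finitely many levels $\mu_\alpha<L$. If $|e-E_\alpha|\ge4$, every unit vector in the window satisfies

$$|\langle u_\alpha,\varphi\rangle|\le\|s_\alpha\|/3\to0 .$$

Since $Ju_\alpha\to\pm h_\alpha$, Lemma 1(iv) again gives $\mathcal T/k\to\infty$, uniformly over energies at distance at least $4$ from all the $E_\alpha$. Bounded slopes are therefore allowed there.

Descend with slope $-2$ until $e=E_\alpha+4$ for the highest level. Follow this curve up to a late strong crossing, and pass to $E_\alpha-4$ by Lemma 4. Repeat this for each level in turn, and then descend to $-k$.

**From $-k$ to $-\delta k^2$.** Follow $k\lambda'=-c|\lambda|$, as allowed by Lemma 1(iii).

The resulting fence has finitely many pieces. All its slopes are at most $C_0k$, with $C_0$ depending only on $f$ and $\lambda_0$. The pieces with $w=1$ contribute at most $\int_{k_0}^\infty k^3\exp(-2\sigma k)\,dk$, which is less than $\epsilon/2$ for large $k_0$. By Lemma 4, the finitely many passages can be postponed until they too contribute less than $\epsilon/2$ in total.

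If the global minimizer is unique and nondegenerate, take $\lambda_1$ close to $\min f$. On reaching $\lambda_1$, follow the differential equation of the first stage forever, for the critical value $\min f$. This gives $e\le k^2\min f+Lk$. ∎

## E Trapping above the threshold

We prove Theorem 1(b). Choose a trap and a number $\sigma<S=S(x_*)$ such that $\tau(k)\le\exp(2\sigma k)$ for large $k$. By (H3), $\tau$ is a convex function of $\ln k$. Hence

$$\frac{d\tau}{dk}\le2\,\tau(k+1)\le C\exp(2\sigma k).\tag{23}$$

We use (12) with $\alpha=0$ and $\varepsilon<\min(S-\sigma,S/2)$. In this appendix, put

$$w=\exp(-\sigma k),\qquad\bar v=\exp\big(-(S-\varepsilon)k\big),\qquad y=(B+iw)^{-1}s,\qquad\zeta=\chi B_V^{-1}u_V' .$$

Lemma 2 and Cauchy's estimates give

$$(H-E)\zeta=u'+O(\bar v),\qquad\|\zeta\|\le Ck^{-2},\qquad\|\zeta'\|\le Ck^{-3}.$$

We show that $p=u-y+i\dot k\zeta$ solves the Schrödinger equation for $H-E$ up to an integrable error. A direct computation gives

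$$\dot p+i(H-E)p=-\dot y-wy+ik\langle u,y\rangle u+i\frac d{d\tau}(\dot k\zeta)+O(\dot k\bar v).\tag{24}$$

Let $\tilde m=\max\big(w,\min(1,m)\big)$. Then $\|y\|\le\bar v/\tilde m$ and $\|y'\|\le Ck\bar v/\tilde m^2$. Pairing the equation for $y$ with $u$ gives $(k+iw)\langle u,y\rangle=-\langle s,y\rangle$. Hence $k|\langle u,y\rangle|\le\bar v\|y\|\le w\|y\|$.

On a $k$-interval of length one, (16) yields

$$\int\frac{dk}{\tilde m}\le Ck^{d+1},\qquad\int\frac{dk}{\tilde m^2}\le\frac{Ck^d}w .$$

By (23), the norms of the first three terms of (24) have time integral over this interval at most

$$Ck^{d+1}\,\bar v\,\big[w^{-1}+w\exp(2\sigma k)\big]\le Ck^{d+1}\exp\big(-(S-\varepsilon-\sigma)k\big).$$

These bounds are summable over consecutive intervals, as are those for the last term. Since $\dot k=\gamma k$ and $\gamma$ is non-increasing, the fourth term has total integral at most $C\gamma(k_0)/k_0$ beyond $k_0$. Also $\|p-u\|\le\bar v/w+C\gamma/k$.

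For any normalized solution $\psi$ of (1), the rate of change of $|\langle p,\psi\rangle|$ is at most the norm of (24). Therefore, for all $k\ge k_0$,

$$\Big|\,|\langle u,\psi\rangle|_{k}-|\langle u,\psi\rangle|_{k_0}\Big|\le C\,\frac{\gamma(k_0)}{k_0}+C\exp(-ck_0).\tag{25}$$

The state $u$ concentrates at $x_*$. Hence $\Pr[x_\tau\in U]\ge|\langle u,\psi\rangle|^2-o(1)$ for each neighborhood $U$ of $x_*$. The solution that equals $u(k_0)$ at a sufficiently large $k_0$ proves the first claim.

For the second claim, regard the evolution as following $k=c\ln\tau$ from time $\tau_0$. The right-hand side of (25) is then exponentially small in $k_0=c\ln\tau_0$. The function $u$ can be taken non-negative, and $Ju$ converges to a Gaussian. Its overlap with the uniform state is thus at least a constant times $k_0^{-d/4}$. For large $\tau_0$, (25) preserves half of this overlap forever. ∎
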